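# The Price of a Single Pass: Noisy Recall over Random Keys of Polynomial Width Takes Θ(N ln ln N) Nats of State

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent machine reads $N$ key–value pairs once and is then asked for one value. The standard lower bound on its state is of order $N$, and with exact queries and a constant error rate a hash table attains it. We show that this bound is no longer the truth when the query is a noisy copy of the key. Take independent Gaussian keys whose dimension lies between two fixed positive powers of $N$, one-bit values, a fixed query–key correlation $0<c<1$ and a fixed error rate $0<\varepsilon<\frac12$. Then the smallest state of a one-pass machine, however it writes and reads, is $\Theta(N\ln\ln N)$ nats. The extra factor is due to the single pass, because the finished store fits in $O(N)$ nats. Under the same assumptions we find the exchange rate between the two sizes. A machine allowed $\omega N$ nats while it reads, with $\omega$ above a constant multiple of $\ln\ln N$, has a least final state of $\Theta\big(N(1+\ln_+(\ln N/\omega))\big)$ nats. A machine that sums a block of items precisely and then keeps only the signs of the sum attains both laws. The laws also hold for binary keys with bit flips and for deciding whether a key is present. All constants depend on the fixed parameters, and we do not determine them.

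## 1 Introduction: noise and a single pass are cheap separately

Bruce (2026) asks what any replacement for attention must pay, and answers with separate lower bounds for separate resources. One prices noisy matching: random keys must be wide enough for the target to outscore the rest. Another prices memory: a machine that reads $N$ values once and sees the question afterwards needs a state of order $N$ (Proposition 14(b,d) there). That paper's recall test combines the two difficulties, since it queries a bounded state with imperfect keys. Its bounds leave the cost of the combination open.

Either difficulty alone is cheap. With exact queries, hash each key to one of $\lceil N/\varepsilon\rceil$ one-bit cells and write its value there. The target is overwritten with probability at most $\varepsilon$. With noisy queries and random keys of polynomial width, a writer that can see the whole store compresses it to $O(N)$ nats (Proposition 2 with one block).

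Together they cost more. For Gaussian keys of polynomial width, one-bit values, and fixed noise and error rates, every one-pass machine needs $\Omega(N\ln\ln N)$ nats, and this is attained. Only the size of the state is restricted. The bound therefore covers state-space models, linear attention, the delta rule, test-time training and online cache eviction, at any depth, provided their states are counted in bits.

**Earlier bounds.** The recall and copying bounds of Arora et al. (2024) and Jelassi et al. (2024) count the information in the answers, as Bruce's does. They give order $N$ for one-bit values. Larger bounds are known for worst-case attention outputs (Haris & Onak, 2025) and worst-case distance-sensitive filters (Goswami et al., 2017). They are also known for random clusters whose signal vanishes as the dimension grows, both offline (Brown et al., 2021; Feldman et al., 2025) and in one pass (Brown et al., 2022). Sharp capacities for linear memories (Barnfield et al., 2026; Giorlandino et al., 2026) and limits for bounded synapses (Lahiri & Ganguli, 2013; Benna & Fusi, 2016) concern particular architectures. An $N\ln\ln N$ law holds for insertion-only retrieval of exact keys when no answer may be wrong (Mortensen et al., 2005; Kuszmaul et al., 2025), but the hash table above removes it at any constant error rate.

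The closest work in method is the coin problem of Braverman et al. (2020), who show that tracking the majority of a stream takes logarithmic memory. We use their measure of information and their accounting over time scales. Their task prescribes a sum. Ours prescribes nothing about the reader, and most of the proof goes into handling an arbitrary one.

**Contributions.**

- A lower bound for every one-pass machine on Gaussian keys, linking working state, final state and key width (Theorem 1).
- A construction that matches it up to constants at polynomial width, giving the $N\ln\ln N$ law and the exchange rate (Proposition 2, Corollary 3).
- The same laws, under the same restriction on width, for binary keys and for abstention (Corollary 4).

## 2 One task, two state sizes

The store consists of independent items $\xi_s=(x_s,y_s)$, $1\le s\le N$. The key $x_s$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$, and the value $y_s$ is an independent uniform sign. A *one-pass machine* starts in a fixed state $M_0$ and computes $M_s$ from $M_{s-1}$, $\xi_s$ and $s$. It then receives the query

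$$q=c\,x_J+\sqrt{1-c^2}\,g,$$

where $J$ is uniform on $\{1,\dots,N\}$ and $g\sim\gamma$, independently of each other and of the store. It answers from $M_N$ and $q$ alone. Its *error* is the probability that the answer differs from $y_J$.

The updates and the reader are arbitrary measurable maps. They may share random coins that are independent of the data. The machine has *working state* $S$ if every $M_s$ takes at most $e^S$ values, and *final state* $S_{\rm end}\le S$ if $M_N$ takes at most $e^{S_{\rm end}}$ values. The first size is what a recurrent model carries while it reads. The second is what remains after a last compaction. Fixed parameters, which do not depend on the store, count toward neither.

## 3 The memory wall of a single pass

**Theorem 1 (The price of a single pass).** *For every $c\in(0,1)$ and $\varepsilon\in(0,\frac12)$ there is a constant $C_*$ such that, for all $N,d\ge2$, every one-pass machine with error at most $\varepsilon$ satisfies*

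$$\frac SN\;\ge\;\frac{(\ln N)^2}{\ln d}\,\exp\Big(-C_*\Big(1+\frac{S_{\rm end}}N\Big)\Big).$$

At polynomial width the prefactor is of order $\ln N$. Each further nat per item in the final state lowers the bound by a constant factor. The next machine realizes that exchange.

**Proposition 2 (Sum, then freeze).** *Fix $c\in(0,1)$, $\varepsilon\in(0,\frac12)$ and $a>0$. There is a constant $C$ such that, for all large $N$, all $d\ge N^a$ and all integers $1\le m\le N$, some one-pass machine has error at most $\varepsilon$ and*

$$S_{\rm end}\le CN\ln(2m),\qquad S\le CN\ln(2m)\Big(1+\frac{\ln N}m\Big).$$

The machine cuts the stream into $m$ blocks. It accumulates the current block as a linear-attention sum with $O(\ln N)$ nats per counter. When the block ends, it keeps the sign of each counter and reuses the accumulator. The reader scores the query against every frozen block and returns the sign of the score of largest magnitude. The ingredients are classical: clipped Hebbian weights (Sompolinsky, 1986), random sign projections (Charikar, 2002) and polynomial features (Krotov & Hopfield, 2016).

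More blocks make the accumulator smaller, but the correct block must then beat more rivals, at a cost of order $\ln m$ per item. Taking $m$ near $\ln N$ balances the two costs.

**Corollary 3 (The law and the exchange rate).** *Fix $c\in(0,1)$, $\varepsilon\in(0,\frac12)$ and $0<a\le a'$. Let $N\to\infty$ with $N^a\le d\le N^{a'}$, and consider one-pass machines with error at most $\varepsilon$. All constants depend only on $c,\varepsilon,a,a'$.*

*(a) The least working state is $\Theta(N\ln\ln N)$.*

*(b) There is a constant $C_0$ such that, for every $\omega\ge C_0\ln\ln N$, the least final state subject to $S\le\omega N$ is*

$$\Theta\Big(N\Big(1+\ln_+\frac{\ln N}{\omega}\Big)\Big),\qquad \ln_+=\max(\ln,0).$$

| Queries | Requirement | Least size |
|---|---|---|
| Exact | One pass | $S=\Theta(N)$ |
| Noisy | Unlimited working state | $S_{\rm end}=\Theta(N)$ |
| Noisy | One pass | $S=\Theta(N\ln\ln N)$ |
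| Noisy | One pass, ending in at most $CN$ nats for a large constant $C$ | $S=\Theta(N\ln N)$ |

Table 1: The cost of recalling one bit per item at a fixed error rate, for Gaussian keys of polynomial width.

**Corollary 4 (Binary keys and abstention).** *Theorem 1, Proposition 2 and Corollary 3 also hold for each of the following tasks.*

*(a) The keys are uniform in $\{-1,1\}^d$, and the query flips each bit of its key independently with a fixed probability $\eta\in(0,\frac12)$.*

*(b) The keys are Gaussian and carry no values. The machine must tell a noisy copy of a stored key from an independent Gaussian query, with error at most $\varepsilon$ on each kind.*

Part (b) is the problem of building a distance-sensitive Bloom filter (Kirsch & Mitzenmacher, 2006) by insertions, for random keys and two-sided error. All proofs are in Appendix A.

## 4 Why one sum cannot serve the whole stream

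This section outlines the proof of Theorem 1.

**Some time scale is poorly funded.** The state must divide its $S$ nats among items of all ages, and there are about $\ln N$ scales of age. So the stream can be cut into $r$ windows, for a suitable $r$, such that soon after a typical window closes the state holds only about $S/\ln N$ nats about it. That is $K\approx rS/(N\ln N)$ nats per item.

**A linear reader cannot collect enough.** Suppose the reader uses $\langle A,q\rangle$ for a unit vector $A$ determined by the final state. With $K$ nats per item, a window can shift the conditional mean of $yx$ by about $\sqrt K$. The direction of the shift is unpredictable before the window opens, so the $r$ shifts are nearly orthogonal. One vector $A$ collects an average signal of at most about $\sqrt{K/r}$. Constant signal forces $S\gtrsim N\ln N$.

**A nonlinear reader gains a bounded factor.** Noise lets us replace any reader by a polynomial of degree $n=O(1+S_{\rm end}/N)$. Such a polynomial could amplify a shift of size $\sqrt K$ to $K^{n/2}$, which would destroy the argument. We show that the window supplies only one factor of $\sqrt K$. Any further amplification would be visible from the final state, with a little side information, and so is at most $e^{O(n)}$.

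Three devices make this precise. Lemma 5 splits a window's posterior into concentrated pieces, so that rare items with a great deal of stored information can be discarded; it follows the approach of Austin (2018). Lemma 8 isolates the single factor $\sqrt K$, in the spirit of the moment bounds of Latała (2006). Lemma 9 separates features known before the window from new ones, using the cluster expansion of a resolvent from many-body scattering (Weinberg, 1964).

## 5 What the price decides

For this task, at polynomial width, counting the answers understates what a recurrent model must carry. A state of $O(N)$ numbers at fixed precision eventually fails, whatever its update rule. Charging each item the $\ln N$ nats of a name overstates the cost. A sum within blocks and a maximum across them is optimal up to a constant.

**Limits.** The keys are independent and isotropic, and the correlation and error rate are fixed. The constants grow as $c\to1$, and those of the construction grow as $a\to0$. Since $\ln\ln N$ grows very slowly, the law does not rank architectures at practical lengths. The construction uses a large fixed random matrix, and we make no claim about speed or trainability. Theorem 1 loses its force when $\ln d$ reaches $(\ln N)^2$. The leading constant and the effect of a second pass remain open.

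## A Proofs

### A.1 Notation and standard facts

Write $\nu(F)=\int F\,d\nu$ and $D(\nu)=\mathrm{KL}(\nu\|\gamma)$. Norms $\|\cdot\|_t$ are taken under $\gamma$. If $d\nu=\varphi^2d\gamma$ with $\varphi\ge0$, the Fisher information is $\mathsf I(\nu)=4\gamma(|\nabla\varphi|^2)$. The noise operator is $T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}g)$, and $\nu T_\rho(f)=\nu(T_\rho f)$.

Put $\rho=c^{1/3}$ and $T=T_\rho$, so that $T^3=T_c$. Fix $p>2$ with

$$\frac{\rho^2}{2(p-1)(1-\rho^2)}\le\frac1{512}.$$

Through A.4, $C$ denotes a constant depending only on $c$ and $\varepsilon$, which may change from line to line. We use the following facts; see Bakry et al. (2014) for the first three.

- *Hypercontractivity.* For $t\ge2$, $\|T_{1/\sqrt{t-1}}f\|_t\le\|f\|_2$. Hence $\|P\|_t\le t^{k/2}\|P\|_2$ for polynomials of degree at most $k$.
- *Log-Sobolev and smoothing.* $D(\nu)\le\frac12\mathsf I(\nu)$, and $\mathsf I(\nu T)\le\frac{2\rho^2}{1-\rho^2}D(\nu)$.
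- *The entropy inequality.* $\nu(F)\le D(\nu)+\ln\gamma(e^F)$. Hence $\nu(\mathcal E)\le(D(\nu)+\ln2)/\ln(1/\gamma(\mathcal E))$ for a set $\mathcal E$.
- *Analyticity* (Stein, 1970, Chapter III). $T_{e^{-t}}$ is a contraction of $L^p(\gamma)$ for complex $t$ with $|\arg t|<\pi/p$.
- *Sudakov's inequality* (Vershynin, 2018). The image of the unit ball under a matrix $A$ has a $u$-net of size at most $\exp(C\|A\|_{\rm HS}^2/u^2)$.

### A.2 Concentrated pieces and polynomial readers

Call a probability measure $\nu$ *concentrated* if $\nu\big(e^{\operatorname{dist}(\cdot,\mathcal E)^2/512}\big)\le5$ for every Borel set $\mathcal E$ with $\nu(\mathcal E)\ge\frac34$.

**Lemma 5 (Splitting).** *Let $\mu$ have a smooth positive density and $\mathsf I(\mu)<\infty$. For every $\alpha\in(0,1)$ it is a finite mixture $\mu=w_0\nu_0+\sum_{z\ge1}w_z\nu_z$ in which $w_0\le\alpha$, every $\nu_z$ with $z\ge1$ is concentrated, and $\sum_{z\ge1}w_zD(\nu_z)\le\mathsf I(\mu)+1$.*

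*Proof.* Choose an integer $R$ such that the centred ball $\mathcal B$ of radius $R$ has $\mu(\mathcal B^c)\le\alpha/22$. Put $\kappa=\min(\alpha/2,\,e^{-R^2}/5)$. Consider finite mixtures $\mu=\sum w_z\nu_z$ whose densities have locally Lipschitz square roots and finite Fisher information, and set

$$\Phi=\sum_zw_z\big(\mathsf I(\nu_z)-D(\nu_z)\big).$$

Log-Sobolev gives $\Phi\ge\sum w_zD(\nu_z)\ge0$, and the trivial mixture has $\Phi\le\mathsf I(\mu)$. Choose a mixture with $\Phi\le\min(\mathsf I(\mu),\,\inf\Phi+\kappa^2)$.

A Lipschitz function $\vartheta$ with values in $[0,\pi/2]$ splits a component $\nu$ into $\sin^2\!\vartheta\cdot\nu$ and $\cos^2\!\vartheta\cdot\nu$. Per unit weight, this raises the average Fisher information by $4\nu(|\nabla\vartheta|^2)$. It raises the average of $D$ by the mutual information $I_\vartheta$ between the point and its part. Therefore, outside components of total weight at most $\kappa$,

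$$I_\vartheta\le4\nu(|\nabla\vartheta|^2)+\kappa\quad\text{for every }\vartheta.\tag{1}$$

Otherwise splitting all the violators would lower $\Phi$ by more than $\kappa^2$.

Let $\nu$ satisfy (1), let $\nu(\mathcal E)\ge\frac23$, and put $b(t)=\nu(\operatorname{dist}(\cdot,\mathcal E)>t)$. Let $\vartheta$ rise linearly from $0$ to $\pi/2$ as the distance goes from $t$ to $t+u$. The sine part has mass at most $b(t)$ and receives every point beyond $t+u$. So $I_\vartheta\ge b(t+u)\ln(1/b(t))$, and (1) gives

$$b(t+u)\ln\frac1{b(t)}\le\frac{\pi^2b(t)}{u^2}+\kappa .$$

If $b(t)\le e^{-j}$ with $1\le j\le R^2$, the choice $u=8/\sqrt j$ gives $b(t+u)\le(\pi^2/64+1/5)e^{-j}\le e^{-j-1}$. Since $b(0)\le e^{-1}$, induction gives $b(16\sqrt j)\le e^{-j}$ for integers $1\le j\le R^2$.

Move into $\nu_0$ the violators of (1), the components with $\nu(\mathcal B)<\frac9{10}$, and all remaining mass outside $\mathcal B$. The weight moved is at most $\kappa+11\mu(\mathcal B^c)\le\alpha$. For a survivor $\nu'=\nu(\cdot\mid\mathcal B)$ and a set $\mathcal E\subset\mathcal B$ with $\nu'(\mathcal E)\ge\frac34$, we have $\nu(\mathcal E)\ge\frac23$. Distances in $\mathcal B$ are at most $2R$, so $\nu'(\operatorname{dist}>16\sqrt j)\le\frac{10}9e^{-j}$ for all integers $j\ge1$. Hence

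$$\nu'\big(e^{\operatorname{dist}^2/512}\big)\le\tfrac{10}9\sum_{j\ge0}e^{(j+1)/2-j}<5 .$$

Finally $\nu(\mathcal B)D(\nu')\le D(\nu)+\ln2$, which gives the bound on the average divergence. □

**Lemma 6 (A typical value controls the mean).** *Let $\nu$ be concentrated.*

*(a) If $T|\psi|^p\le\lambda^p$ on a set of $\nu$-measure at least $\frac34$, then $\nu T(|\psi|)\le5\lambda$.*

*(b) If $r$ exceeds a constant depending on $c$, and $D(\nu)\le r^2$, then $\nu T(|P|)\le r^{3n}\|P\|_2$ for every $n\ge1$ and every polynomial $P$ of degree at most $2n$.*

*Proof. Part (a).* Apply Hölder's inequality to the likelihood ratio between the noise kernels at $x$ and $x_0$. This gives the Harnack inequality of Wang (1997),

$$T|\psi|(x)\le\big(T|\psi|^p(x_0)\big)^{1/p}\exp\Big(\frac{\rho^2|x-x_0|^2}{2(p-1)(1-\rho^2)}\Big).$$

Take the infimum over $x_0$ in the given set, and integrate against $\nu$.

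*Part (b).* Put $t=8r^2\ge p$ and $F=(T|P|^p)^{1/p}$. Then $\|F\|_t\le\|P\|_t\le t^n\|P\|_2$. The set where $F>e\,t^n\|P\|_2$ has $\gamma$-measure at most $e^{-t}$, and hence $\nu$-measure at most $\frac14$. Part (a) gives the bound $5e\,t^n\|P\|_2\le r^{3n}\|P\|_2$. □

**Lemma 7 (Polynomial readers).** *There are $C,\beta>0$, depending only on $c$, such that for every measurable $f:\mathbb R^d\to[-1,1]$ and every $n$, some polynomial $h$ of degree at most $n$ has $\|Tf-h\|_p\le Ce^{-\beta n}$.*

*Proof.* Let $f=\sum f_k$ be the Hermite expansion. The map $F(\zeta)=\sum\zeta^kf_k$ is holomorphic from the unit disc to $L^2$, and $F(\rho)=Tf$. We have $\|F(\zeta)\|_p\le1$ near $0$ by hypercontractivity, and near each point of $(0,\rho]$ by analyticity. So this bound holds on a thin open ellipse containing $[0,\rho]$ that depends only on $c$.

Let $\varpi$ map the unit disc conformally onto the ellipse, with $\varpi(0)=0$, and expand $F(\varpi(u))=\sum_jg_ju^j$. Each $g_j$ is a linear combination of $f_0,\dots,f_j$, and Cauchy's formula gives $\|g_j\|_p\le1$. With $u_0=\varpi^{-1}(\rho)$, take $h=\operatorname{Re}\sum_{j\le n}g_ju_0^j$. The error is at most $|u_0|^{n+1}/(1-|u_0|)$. □

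### A.3 Two facts about tensors

A tensor in $(\mathbb R^d)^{\otimes k}$ has slots $[k]=\{1,\dots,k\}$ and Euclidean norm $|\cdot|$. An operator *on* $U\subset[k]$ acts on those slots and is extended by the identity on the others. Its trace and Hilbert–Schmidt norm are always computed on $U$ alone. An operator on $\emptyset$ is a scalar.

Let $\phi_k(x)=\mathbb E(x+\mathrm ig)^{\otimes k}/\sqrt{k!}$ be the normalized Hermite tensor. Under $\gamma$, different degrees are orthogonal and $\mathbb E\phi_k\phi_k^\top\preceq I$. A polynomial can be written $h=\sum_k\langle A_k,\phi_k\rangle$ with $\sum_k|A_k|^2=\|h\|_2^2$.

To *decouple* a point $x$, draw $x^1,\dots,x^k$ as independent standard Gaussians conditioned on $k^{-1/2}\sum_jx^j=x$. Write $x^U=\bigotimes_{j\in U}x^j$. Conditional expectation given $x$ maps polynomials to polynomials of no larger degree, and

$$\mathbb E[x^{[k]}\mid x]=\sqrt{k!/k^k}\;\phi_k(x).$$

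For $x\sim\nu T$, define $G^U=\mathbb E\,x^U(x^U)^\top$ and $\widehat G_E=\sum_{U\subset E}G^U$. The term $G^\emptyset=1$ makes $\widehat G_E\succeq I$.

In the next two lemmas $1\le k\le n$, the number $r$ exceeds a constant depending on $c$, and $\Lambda=r^{13n}$.

**Lemma 8 (One factor of information).** *Let $\nu$ be concentrated with $D(\nu)\le K\le r^2$, and fix a slot $l$. There are tensors $Z_E$ and operators $L_E$ on $E$, indexed by $E\subset[k]\setminus\{l\}$, such that*

$$\nu T(\phi_k)=\sum_EL_E^{1/2}Z_E,\qquad\sum_E|Z_E|^2\le12^nK,\qquad0\preceq L_E\preceq\widehat G_E,\qquad\operatorname{tr}L_E\le\Lambda .$$

*Proof.* Put $G_E=\mathbb E\bigotimes_{j\in E}(x^jx^{j\top}-I)$. Expanding the products gives

$$G^U=\sum_{E\subset U}G_E,\qquad G_E=\sum_{U\subset E}(-1)^{|E\setminus U|}G^U .$$

In particular $\pm G_E\preceq\widehat G_E$. If $\|Y\|_{\rm HS}=1$, the polynomial $\langle Y,\bigotimes_{j\in E}(x^jx^{j\top}-I)\rangle$ has $L^2$ norm at most $2^{n/2}$ under independent Gaussians. Lemma 6(b), applied to its conditional expectation given $x$, shows that $\|G_E\|_{\rm HS}\le2^{n/2}r^{3n}$. It follows that $\|\widehat G_E\|_{\rm op}\le4^n2^{n/2}r^{3n}$.

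For $E\neq\emptyset$, let

$$L'_E=\widehat G_E^{1/2}\big(\widehat G_E^{-1/2}G_E\widehat G_E^{-1/2}\big)_+\widehat G_E^{1/2},$$

where the subscript denotes the positive part. Then $G_E\preceq L'_E$ and $0\preceq L'_E\preceq\widehat G_E$. Also $\|L'_E\|_{\rm HS}\le\|\widehat G_E\|_{\rm op}\|G_E\|_{\rm HS}\le8^nr^{6n}$.

Obtain $L_E$ from $L'_E$ by setting to zero the eigenvalues that are at most one. Then $G_E\preceq L_E+I$ and $\operatorname{tr}L_E\le\|L'_E\|_{\rm HS}^2\le\Lambda$. With $L_\emptyset=1$ and $U=[k]\setminus\{l\}$, we get $G^U\preceq2^k\sum_{E\subset U}L_E$.

Let $u=\mathbb E[x^l\mid x^j,\,j\in U]$. The decoupled points have divergence $D(\nu T)\le K$ from independent Gaussians. The chain rule and the inequality $D(\mu)\ge\frac12|\mu(x)|^2$ give $\mathbb E|u|^2\le2K$. For any tensor $A$, replace $x^l$ by $u$ in $\mathbb E\langle A,x^{[k]}\rangle$ and apply Cauchy–Schwarz. Since $k^k/k!\le e^k$,

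$$\langle A,\nu T(\phi_k)\rangle^2\le2Ke^k\langle A,G^UA\rangle\le12^nK\sum_E|L_E^{1/2}A|^2 .$$

Thus $\langle A,\nu T(\phi_k)\rangle$ is a linear functional of the tuple $(L_E^{1/2}A)_E$, of norm at most $\sqrt{12^nK}$. Take $(Z_E)_E$ to represent it. □

**Lemma 9 (Old features span few directions).** *For each slot $l$ let $H_l=\sum_{B\ni l}H_{l,B}$, where $H_{l,B}\succeq0$ is an operator on $B$ with $\|H_{l,B}\|_{\rm HS}\le\Lambda^3$. Then $I=W+\sum_{l=1}^kV_l$ for contractions $W,V_1,\dots,V_k$ on $[k]$ with*

$$V_l^\top H_lV_l\preceq r^{-2}I,\qquad\|W\|_{\rm HS}\le\Lambda^{5n^2}.$$

*Proof.* Put $R_l=(I+r^2H_l)^{-1}$ and $Q_l=I-R_l$. Take $V_l=R_lQ_{l-1}\cdots Q_1$ and $W=Q_k\cdots Q_1$. These are contractions, their sum telescopes to $I$, and $R_lH_lR_l\preceq r^{-2}I$. It remains to bound $W$.

The product of an operator on $B$ and an operator on $B'$ is an operator on $B\cup B'$. It is obtained by contracting indices of two tensors, so its Hilbert–Schmidt norm is at most the product of theirs.

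Fix $l$. Set $F_\emptyset=1$, $F_B=r^2H_{l,B}$ if $l\in B$, and $F_B=0$ otherwise. For each $U$ let $F^U=\sum_{B\subset U}F_B$ and $P^U=(F^U)^{-1}$, a contraction. Define operators $P_B$ on $B$ by $P^U=\sum_{B\subset U}P_B$. Then $P_\emptyset=1$, and $P_B=0$ for nonempty $B$ that omit $l$.

Möbius inversion of the identities $F^UP^U=I$ gives $\sum_{B\cup B'=U}F_BP_{B'}=0$ for $U\ne\emptyset$. The terms with $B'=U$ sum to $F^UP_U$, so

$$P_U=-P^U\sum_{B\cup B'=U,\;B'\ne U}F_BP_{B'} .$$

Induction on $|U|$ gives $\|P_U\|_{\rm HS}\le(4^nr^2\Lambda^3)^{|U|}\le\Lambda^{4n}$. Hence $Q_l=-\sum_{B\ni l}P_B$, and the norms of its terms sum to at most $\Lambda^{5n}$.

Now expand $W=Q_k\cdots Q_1$. In every term the factor from $Q_l$ acts on a set containing $l$, so the sets cover $[k]$. The product rule gives $\|W\|_{\rm HS}\le\Lambda^{5nk}$. □

### A.4 The lower bound

*Proof of Theorem 1.* Fix the machine's coins so that its error is still at most $\varepsilon$. Write $M=M_N$, let $f_M(q)\in\{-1,1\}$ be its answer, and put

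$$\theta=1-2\varepsilon,\qquad\alpha=\theta^2/400,\qquad\omega=S/N,\qquad\sigma=S_{\rm end}/N .$$

Then $\mathbb E[y_Jf_M(q)]\ge\theta$. Fano's inequality, conditional on the keys, gives $\omega\ge\sigma\ge\ln2-h_2(\varepsilon)>0$, where $h_2$ is the binary entropy.

*Parameters.* Put $\lambda=e^{12(1+\sigma)/\alpha}$ and $n=\lceil C_1(1+\sigma)\rceil$. Choose $C_1=C_1(c,\varepsilon)$ so large that $\lambda\le e^n$ and Lemma 7 supplies polynomials $h_M=\sum_{k\le n}\langle A_k,\phi_k\rangle$ with

$$5\lambda\,\|Tf_M-h_M\|_p\le\alpha .\tag{2}$$

The tensors $A_k$ depend on $M$, and $\sum_k|A_k|^2\le4$.

Suppose that the theorem fails, so that

$$\omega\ln d<(\ln N)^2e^{-C_*(1+\sigma)}.\tag{3}$$

The left side is bounded below by a positive constant. By taking $C_*$ large we may therefore assume that $N$ is as large as we like, that $n\le\ln\ln N$, and that $\omega\le(\ln N)^2$. No constant $C$ below depends on $C_*$. Put $\delta=10^{-3}n^{-3}$.

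**Step 1: a poorly funded time scale.** Let $a(\ell)=\frac1N\sum_{s\le N-\ell}I(M_{s+\ell};\xi_s\mid\xi_{<s})$. The chain rule at each time gives $\sum_\ell a(\ell)\le S$. The sum of $1/\ell$ over $N^{1-\delta}\le\ell\le N^{1-\delta/2}$ is at least $\frac\delta3\ln N$. So some integer $\ell$ in that range has

$$a(\ell)\le\frac{3\omega r}{\delta\ln N},\qquad r=\frac N\ell\in[N^{\delta/2},N^\delta].$$

This $r$ exceeds every fixed power of $\ln N$. As before, $\Lambda=r^{13n}$.

Window $i$ consists of the items $i\ell<s\le(i+1)\ell$, for $0\le i\le\lfloor r\rfloor-2$. The windows miss at most $2\ell$ items. So on the even windows or on the odd windows, the average of $\mathbb E[y_sT_cf_M(x_s)]$ is at least $0.9\,\theta$. Keep that class, which has between $r/3$ and $r$ windows.

Draw a window $i$ from the class and an item $(x,y)$ from the window, uniformly and independently of the store. Write $M^-=M_{i\ell}$ and $M^+=M_{(i+2)\ell}$, and set

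$$\mathcal P=(i,M^-),\qquad\mathcal W=(i,M^-,M^+).$$

We need four facts.

1. Given $\mathcal P$, the items of the window are independent, with their original law.
2. Given $\mathcal W$, the pair $(x,y)$ is independent of $M$.
3. $\mathbb E\,D(\operatorname{law}(x\mid\mathcal W,y))\le3a(\ell)$.
4. Let $\Sigma$ be a function of $(\mathcal W,M)$ with at most $e^\ell$ possible values for each $(\mathcal P,M)$. Then $\mathbb E\,D(\operatorname{law}(x\mid\mathcal P,M,\Sigma))\le3\sigma+1$.

The first two follow from the single pass. For the third, convexity lets us condition on the index $s$. Since $s+\ell\le(i+2)\ell$,

$$I(\xi_s;M^-,M^+)\le I(\xi_s;M^+\mid\xi_{<s})\le I(\xi_s;M_{s+\ell}\mid\xi_{<s}),$$

and the class holds at least $N/3$ items.

For the fourth, let $\xi_{(i)}$ denote all the items of window $i$. By their independence,

$$\sum_{s\in\text{window }i}I(\xi_s;M,\Sigma\mid M^-)\le I(\xi_{(i)};M\mid M^-)+\ell\le I(\xi_{(i)};M\mid\xi_{\le i\ell})+\ell .$$

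The last information terms sum over $i$ to at most $S_{\rm end}$. Divide by the number of items in the class and use convexity again.

**Step 2: split each window's posterior.** Pass $x$ through the noise kernel $T$ twice, to obtain $x'$ and then $x''$. Then

$$\mathbb E[y\,Tf_M(x'')]\ge0.9\,\theta .\tag{4}$$

For each value of $(\mathcal W,y)$, apply Lemma 5 to the conditional law of $x'$. Draw the component label $z$ from its conditional law given $(\mathcal W,y,x')$, using fresh randomness, and let $z$ also record $y$. By fact 2, $z$ is independent of $M$ given $\mathcal W$. Given $(\mathcal W,M,z)$, we have $x'\sim\nu_z$ and $x''\sim\nu_zT$.

Call $z$ *regular* if it labels one of the concentrated components and

$$D(\nu_z)\le K:=\frac{C\omega r}{\delta\ln N}.$$

By fact 3, smoothing and Markov's inequality, a suitable $C$ makes $z$ regular with probability at least $1-2\alpha$. For large $N$ we have $K\le r^2$.

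Apply Lemma 8 to every regular $\nu_z$, every degree $1\le k\le n$ and every slot $l$. Index the results by $\tau=(k,l,E)$, and call them $L_\tau^z$ and $Z_\tau^z$. There are at most $8^n$ indices.

For a given $\tau$, put $B=[k]\setminus E$ and view tensors as matrices with row slots $B$ and column slots $E$. Define the operator on $B$

$$\Theta_\tau=\mathbb E\big[\mathbf 1_{z\text{ regular}}\,Z^z_\tau Z_\tau^{z\top}\mid\mathcal W\big].$$

Its trace is at most $12^nK\le\Lambda$. Let $\Pi_\tau$ project onto its eigenvectors with eigenvalue above $\Lambda^{-2}$. This projection depends only on $\mathcal W$ and has rank at most $\Lambda^3$.

**Step 3: the reader has little weight on a window's new directions.** For each $k$, apply Lemma 9 with $H_{l,B}=\mathbb E[\Pi_\tau\mid\mathcal P]$. The resulting $W_k$ and $V_{k,l}$ depend only on $\mathcal P$. Put $A_\tau=V_{k,l}A_k$, so that $|A_\tau|\le2$. We claim that

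$$\mathbb E|\Pi_\tau A_\tau|^2\le\frac{12\,(1+n\ln d)}{r\ln r}.\tag{5}$$

Let $X_i=V_{k,l}^\top\Pi_\tau V_{k,l}$ be the operator on $[k]$ belonging to window $i$. It lies between $0$ and $I$. It is known at time $(i+2)\ell$, when the next window of the class opens. Given the history up to time $i\ell$, its mean is at most $V_{k,l}^\top H_lV_{k,l}\preceq r^{-2}I$.

We use the method of Ahlswede & Winter (2002). With $t=\ln r$ we have $e^{tX_i}\preceq I+rX_i$. By the Golden–Thompson inequality $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$, each window multiplies the expected trace exponential by at most $1+1/r$. Thus $\mathbb E\operatorname{tr}\exp(t\sum_iX_i)\le e\,d^k$, and Jensen's inequality gives

$$\mathbb E\Big\|\sum_iX_i\Big\|_{\rm op}\le\frac{1+n\ln d}{\ln r}.$$

The same tensor $A_k$ serves every window, and $\sum_i\langle A_k,X_iA_k\rangle\le4\|\sum_iX_i\|_{\rm op}$. Averaging over at least $r/3$ windows proves (5).

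**Step 4: the final state bounds the remaining factors.** For each $\tau$, choose an orthonormal basis $(e_j)$ of the range of $\Pi_\tau$ and put $v_j=A_\tau^\top e_j$. These are tensors on the slots $E$, and $\sum_j|v_j|^2=|\Pi_\tau A_\tau|^2$.

Each $v_j$ lies in the image of the unit ball under $A_\tau^\top$, a set determined by $(\mathcal P,M)$. By Sudakov's inequality that set has a $\Lambda^{-3}$-net of size at most $e^{C\Lambda^6}$. Let $\tilde v_j$ be a nearest net point, and let $\Sigma$ list these points for all $j$ and $\tau$. Given $(\mathcal P,M)$, the logarithm of the number of lists is at most $C8^n\Lambda^9\le\ell$. So fact 4 applies.

Define functions determined by $(\mathcal P,M,\Sigma)$:

$$\psi_0=Tf_M-h_M,\qquad\psi_\tau(x)=\sum_j\sum_{U\subset E}\mathbb E\big[\,|\tilde v_j(x^U)|^2\mid x\,\big].$$

Here $\tilde v_j(x^U)$ is the contraction with $x^U$, and the expectation is over the decoupling of $x$ only. By definition, $\nu_zT(\psi_\tau)=\sum_j\langle\tilde v_j,\widehat G_E\tilde v_j\rangle$, with $\widehat G_E$ computed for $\nu_z$. Apply hypercontractivity to each coordinate of $\tilde v_j(x^U)$, and then the triangle inequality. This gives $\|\psi_\tau\|_p\le(4p)^n\sum_j|\tilde v_j|^2$.

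Omitting any function that vanishes almost everywhere, put

$$\Psi=\frac{T|\psi_0|^p}{\|\psi_0\|_p^p}+8^{-n}\sum_\tau\frac{T\psi_\tau^p}{\|\psi_\tau\|_p^p}.$$

Then $\gamma(\Psi)\le2$. Fact 4, data processing and the entropy inequality give $\mathbb E\ln(1+\Psi(x'))\le3(1+\sigma)$.

Let $\chi$ indicate that $z$ is regular and $\nu_z(\ln(1+\Psi))\le3(1+\sigma)/\alpha$. This is a function of $(\mathcal W,M,z)$, and $\Pr(\chi=0)\le3\alpha$. When $\chi=1$, Markov's inequality gives $\Psi\le\lambda$ on a set of $\nu_z$-measure at least $\frac34$. Lemma 6(a) and (2) then give

$$\nu_zT(|\psi_0|)\le\alpha,\qquad\nu_zT(\psi_\tau)\le C^n\sum_j|\tilde v_j|^2 .$$

Recall that $L^z_\tau\preceq\widehat G_E$, that $\|L^z_\tau\|_{\rm op}\le\Lambda$, and that $\sum_j|v_j-\tilde v_j|^2\le\Lambda^{-3}$. So, when $\chi=1$,

$$\sum_j\langle v_j,L_\tau^zv_j\rangle\le C^n\big(|\Pi_\tau A_\tau|^2+\Lambda^{-2}\big).\tag{6}$$

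Since $|Tf_M|\le1$, the bound on $\psi_0$ and (4) also give

$$\mathbb E[\chi\,y\,h_M(x'')]\ge0.9\,\theta-4\alpha .\tag{7}$$

With $W_0=1$, split the polynomial as

$$h_M=h^{\rm old}+\sum_{k=1}^n\sum_{l=1}^k\langle V_{k,l}A_k,\phi_k\rangle,\qquad h^{\rm old}=\sum_{k=0}^n\langle W_kA_k,\phi_k\rangle .$$

**Step 5: the old part carries little signal.** Write $h^{\rm old}=\langle A,\Xi\rangle$, where $A=(A_k)_k$ and $\Xi=(W_k^\top\phi_k)_k$. The map $\Xi$ depends only on $\mathcal P$. Under $\gamma$,

$$\mathbb E\,\Xi\Xi^\top\preceq I,\qquad\mathbb E|\Xi|^2\le(n+1)\Lambda^{10n^2}\le(n+1)N^{0.13},\qquad\mathbb E|\Xi|^4\le16^n(\mathbb E|\Xi|^2)^2 .$$

Give every item of the window its own noisy copy $x''_s$. By fact 1, given $\mathcal P$, the pairs $(x''_s,y_s)$ are independent with their original law. Average over the $\ell\ge N^{0.99}$ items, and use $|A|\le2$ and the variance of an empirical mean. This gives

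$$|\mathbb E[y\,h^{\rm old}(x'')]|\le2\sqrt{\mathbb E|\Xi|^2/\ell}=o(1),\qquad\mathbb E[h^{\rm old}(x'')^2]\le4\Big(1+\sqrt{\mathbb E|\Xi|^4/\ell}\Big)\le5 .$$

Cauchy–Schwarz on the event $\chi=0$ now yields

$$\mathbb E[\chi\,y\,h^{\rm old}(x'')]\le\sqrt{15\alpha}+o(1).\tag{8}$$

**Step 6: neither does the new part.** Condition on $(\mathcal W,M,z)$ and use Lemma 8. In the matrix notation of Step 2,

$$\mathbb E[\chi\,y\,(h_M-h^{\rm old})(x'')]=\sum_\tau\mathbb E\big[\chi\,y\,\langle A_\tau(L^z_\tau)^{1/2},Z^z_\tau\rangle\big].$$

Split $A_\tau$ into $(I-\Pi_\tau)A_\tau$ and $\Pi_\tau A_\tau$.

For the first piece, the inner product is at most $\sqrt{\operatorname{tr}L^z_\tau}\,\|A_\tau^\top(I-\Pi_\tau)Z^z_\tau\|_{\rm HS}$ in absolute value. Because $z$ is independent of $M$ given $\mathcal W$,

$$\mathbb E\big[\chi\,\|A_\tau^\top(I-\Pi_\tau)Z^z_\tau\|_{\rm HS}^2\mid\mathcal W,M\big]\le\operatorname{tr}\big(A_\tau^\top(I-\Pi_\tau)\Theta_\tau(I-\Pi_\tau)A_\tau\big)\le4\Lambda^{-2}.$$

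So this piece contributes at most $2\Lambda^{-1/2}$.

For the second piece, the inner product is at most $|Z^z_\tau|\big(\sum_j\langle v_j,L^z_\tau v_j\rangle\big)^{1/2}$ in absolute value. By (5) and (6), its contribution is at most

$$C^n\sqrt{K\Big(\frac{\ln d}{r\ln r}+\Lambda^{-2}\Big)}.$$

Insert the value of $K$, use $\ln r\ge\frac\delta2\ln N$, and absorb $1/\delta$ into $C^n$. The terms involving $\Lambda$ are $o(1)$ even after summing over $\tau$. Therefore

$$\mathbb E[\chi\,y\,(h_M-h^{\rm old})(x'')]\le C^n\frac{\sqrt{\omega\ln d}}{\ln N}+o(1).\tag{9}$$

Since $4\alpha+\sqrt{15\alpha}\le0.21\,\theta$, the bounds (7), (8), (9) and (3) give, for large $N$,

$$\frac\theta2\le C^n\frac{\sqrt{\omega\ln d}}{\ln N}\le C^ne^{-C_*(1+\sigma)/2}.$$

But $n=\lceil C_1(1+\sigma)\rceil$, so this is false once $C_*$ is large enough. □

### A.5 The construction

*Proof of Proposition 2.* Put $k=\lceil6/a\rceil$, $\psi(x)=(x/|x|)^{\otimes k}$ and $\kappa=(c/2)^k$. The cosine of two independent Gaussian vectors exceeds $t$ in magnitude with probability at most $2e^{-dt^2/2}$. Take $t=N^{-a/3}$. With probability $1-o(1)$, we have $\langle\psi(x_J),\psi(q)\rangle\ge\kappa$, and every other pair among the keys and the query has feature inner product at most $N^{-2}$ in magnitude. Fix a store and a query with these properties.

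*The signal.* Cut the stream into at most $m$ nonempty blocks of length at most $b=\lceil N/m\rceil$. Let $u_j=\sum_{s\in\text{block }j}y_s\psi(x_s)$. Its squared norm is within a factor $1\pm1/N$ of the block's length. For large $N$, the cosine of $u_j$ with $y_J\psi(q)$ is at least $\kappa/(2\sqrt b)$ for the target's block. It is at most $2N^{-3/2}$ in magnitude for every other block.

*The reader.* Let $\Gamma$ have $D$ independent standard Gaussian rows, and store $\operatorname{sign}(\Gamma u_j)$ for each block. The score of block $j$ is

$$\frac1D\big\langle\operatorname{sign}(\Gamma u_j),\operatorname{sign}(\Gamma\psi(q))\big\rangle .$$

Over the draw of $\Gamma$, this is an average of $D$ independent signs whose mean is $\frac2\pi\arcsin$ of the cosine between $u_j$ and $\psi(q)$. Put $\Delta=\kappa/(\pi\sqrt b)$. The target block's mean has sign $y_J$ and magnitude at least $\Delta$. The other means have magnitude at most $\Delta/3$.

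Take $D=\lceil18\Delta^{-2}\ln(4m/\varepsilon)\rceil$. By Hoeffding's inequality, with probability at least $1-\varepsilon/2$ every score differs from its mean by less than $\Delta/3$. Then only the target's block scores above $2\Delta/3$ in magnitude, and its sign is $y_J$.

*The writer.* Keep $D$ counters for $\Gamma u_j$ during block $j$. Clip each summand to $[-N,N]$ and round it to a multiple of $N^{-5}$, so that a counter needs $O(\ln N)$ nats. Each summand is a standard Gaussian, and each exact total is a Gaussian of variance at least $\frac12$. There are $mD=O(N\ln N)$ totals at most. So with probability $1-o(1)$ nothing is clipped and no total lies within $N^{-4}$ of zero, and then every stored sign is exact.

The final state has at most $mD\ln2=O(N\ln(2m))$ nats. The accumulator adds $O(D\ln N)$ while the machine reads. The error averaged over $\Gamma$ is at most $\varepsilon/2+o(1)$, so some fixed $\Gamma$ has error at most $\varepsilon$. □

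### A.6 The corollaries

*Proof of Corollary 3.* Since $\ln d\le a'\ln N$, Theorem 1 gives

$$C_*\Big(1+\frac{S_{\rm end}}N\Big)\ge\ln\frac{N\ln N}{a'S}.$$

With $S_{\rm end}\le S$, this is the lower bound in (a). Together with Fano's bound $S_{\rm end}=\Omega(N)$, it is the lower bound in (b).

For the upper bound in (a), take $m=\lceil\ln N\rceil$ in Proposition 2. For (b), let $C$ be the constant of that proposition and put $u=\max(1,\ln N/\omega)$. Take $m=\lceil C'u^2\rceil$, with $C'$ a constant so large that $C\ln(2m)/m\le1/(2u)$ for all $u\ge1$. Then $S_{\rm end}=O(N(1+\ln u))$ and $S\le CN\ln(2m)+\omega N/2$. For large $N$ we have $\ln(2m)\le3\ln\ln N$, so $C_0=6C$ gives $S\le\omega N$. □

*Proof of Corollary 4. Part (a).* Take coordinatewise signs of Gaussian keys and queries with $c=\cos(\pi\eta)$. This produces exactly the binary task, so Theorem 1 transfers. The construction uses only the bounds on cosines in the first paragraph of its proof. For binary keys these follow from Hoeffding's inequality, with $1-2\eta$ in place of $c$.

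*Part (b).* Turn a membership machine into a recall machine as follows. Insert $x_s$ when $y_s=1$, and insert a fresh Gaussian key when $y_s=-1$. Answer $1$ exactly when the query is reported present. If $y_J=1$, the query is a noisy copy of a uniformly chosen inserted key. If $y_J=-1$, it is independent of all inserted keys. The error is therefore at most $\varepsilon$, the state sizes are unchanged, and Theorem 1 applies.

For the construction, give every key the value $1$, and report a query present when some score exceeds $2\Delta/3$. In both parts Corollary 3 follows as before. □
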